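# Multiperiod Stock Allocation Under Heavy Tails: The Optimal Cost and the Value of Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse buys stock once and allocates it to $N$ retailers on at most $T$ dates, chosen in advance, in a cycle of length $L$. Lead times are zero. All retailers have the same linear costs for end-of-period backorders and end-of-cycle stock. For every demand process with nonnegative, stationary, independent increments and finite mean, we determine the optimal cost up to a factor that depends only on the ratio of the two cost rates. For independent, identical retailers with power-tail index $\alpha>1$, fixed $T\ge2$, and $L\to\infty$, we determine it exactly to first order, uniformly in $N$. In this limit, with each system on its best schedule, free rebalancing between retailers has no value if $\alpha<5/2$. With many retailers, the ratio of the two optimal costs jumps at $\alpha=5/2,11/4,\dots,3-2^{1-T}$ and ends at $2^{1-2^{1-T}}$. If only the mean and variance of independent, identical retailers are known, geometrically shrinking periods are minimax optimal up to a constant factor.

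**Keywords:** multiechelon inventory • risk pooling • balance assumption • heavy tails

## 1. Introduction

This paper concerns the allocation of stock from a warehouse to several retailers over one replenishment cycle. The warehouse pools risk by holding stock back and sending it later to wherever demand has been high. It cannot recall what it has sent. Since Clark and Scarf (1960), most analyses have avoided this difficulty through the *balance assumption*, which amounts to permitting free returns. Eppen and Schrage (1981) use it to measure pooling under normal demand. Doğru et al. (2009) find numerically that the resulting bounds can be far apart.

Several papers treat the cycle more directly. Jönsson and Silver (1987) motivate a long first period followed by a short one. Jackson (1988) studies ship-up-to policies. Jackson and Muckstadt (1989) and McGavin et al. (1993) analyze two-period models with many retailers. For a given schedule, Marklund and Rosling (2012) obtain a lower bound that becomes tight as the number of retailers grows. In stationary systems, Gallego et al. (2007) and Hu (2026) bound the cost using one pooled problem and one problem per retailer, and Hu obtains a constant-factor guarantee. To our knowledge, none of this work determines how the optimal cost of a cycle depends on the demand tail and the number of allocations.

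Our starting point is Jackson et al. (2019). They set target inventory levels by robust optimization, using only means and covariances. They score the policy against a *Rebalance* benchmark, which may redistribute all stock on each allocation date, and they experiment with geometrically shrinking periods. They also take up the finding of Bimpikis and Markakis (2016) that heavy tails weaken the single-period pooling effect of Eppen (1979). They expect heavy tails to make violations of the balance assumption more likely.

Their study raises three questions. How much risk can an optimally run reserve pool? How much does it lose to Rebalance, particularly under heavy tails? What can be guaranteed from two moments alone? We answer these questions for demand with nonnegative, stationary, independent increments, with zero lead times, common cost rates, and allocation dates chosen in advance.

Theorem 1 gives a formula for the optimal cost that is correct up to constants. The constants do not depend on $N$, $T$, $L$, or the demand law, and the retailers may be dependent and nonidentical. Target levels proportional to mean demand attain the bound. When the retailers have the same marginal law, the formula also describes Rebalance, so rebalancing is worth at most a constant factor.

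Theorem 2 gives exact asymptotic costs in long cycles for independent, identical retailers and fixed $T$. With optimized schedules, heavy tails turn out to favor the balance assumption. Its lower bound is asymptotically exact, uniformly in $N$, if and only if the tail index is below $5/2$. Heavy tails instead limit the number of retailers that can be pooled. Theorem 3 solves the mean–variance problem for independent, identical retailers up to constants, and supports the geometric periods of Jackson et al. (2019).

The division into a pooled term and local terms follows the papers above. The competition between normal deviations and one large jump is classical (Nagaev 1979). Geometric and doubly exponential schedules are familiar from batched bandits (Perchet et al. 2016), and the latter also from revenue management (Bumpensanti and Wang 2020). Our main technical step is Lemma 1, which controls overstock by shortage uniformly over all demand laws.

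## 2. Multiperiod Stock Allocation

### 2.1. Demand

Let $D_i(r)$ be the demand at retailer $i\in\{1,\dots,N\}$ during the first $r$ days. The vector process $D$ has nondecreasing coordinates, stationary independent increments, and finite mean rates $\mu_i>0$. Its coordinates may be dependent.

Each $D_i$ is therefore a subordinator: a constant drift plus jumps with Lévy measure $\Pi_i$. This covers compound Poisson and gamma demand. It also covers log-normal daily demand, which is infinitely divisible (Thorin 1977).

Put $X_i(r)=D_i(r)-\mu_i r$, and let $D_0,X_0,\mu_0$ be the sums over retailers. Define

$$G_i^{\pm}(r,b)=\mathrm E\,(\pm X_i(r)-b)^+,\qquad G_i=G_i^+,\qquad \psi_i(y)=\int (z-y)^+\,\Pi_i(dz).$$

We omit the subscript when only one retailer is involved.

### 2.2. Expected Value Formulation

A *schedule* $R$ is a decreasing sequence $L=R_1>R_2>\cdots$ that reaches zero after at most $T$ periods. Period $t$ begins when $R_t$ days remain and has length $\ell_t=R_t-R_{t+1}$.

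The warehouse starts with $v_0\ge0$ units and the retailers start empty. At the start of each period, the warehouse makes nonnegative, nonanticipatory shipments from its stock. Let $y_{it}$ be the resulting net inventory at retailer $i$, and let $d_{it}$ be its demand in the period. Total backorders at the end of the period are $B_t=\sum_i(d_{it}-y_{it})^+$.

Each such backorder costs $w>0$. Each unit left anywhere at the end of the cycle costs $h>0$. The expected cost is

$$w\sum_t \mathrm E B_t+h\,\bigl(v_0-\mu_0L+\mathrm E B_{\rm last}\bigr). \tag{1}$$

For fixed $v_0$ and $R$, minimizing (1) is the dynamic program of Jackson et al. (2019, Section 2.1), with backorder weight $w+h$ in the last period and $w$ before it. Let $V$ be the infimum of (1) over $v_0$, schedules, and policies.

The Rebalance system may choose any nonanticipatory $y_{it}$ satisfying $\sum_i y_{it}\le v_0-D_0(L-R_t)$. Let $V^{RB}\le V$ be its optimal cost. Each system chooses its own schedule and initial stock.

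## 3. The Optimal Cost

### 3.1. The General Case: A Formula for Every Demand Law

For a schedule $R$, define

$$P(R)=\sum_t G_0(L-R_{t+1},\,\mu_0R_{t+1}),\qquad U_i(R)=\sum_t G_i(\ell_t,\,\mu_iR_{t+1}),$$

$$\Phi(R)=P(R)+\sum_{i=1}^N U_i(R),\qquad \Phi^*=\inf_R\Phi(R).$$

The term $P$ counts the backorders of one consolidated store that starts with the mean cycle demand. The term $U_i$ counts the backorders of retailer $i$ if its stock is reset to its mean remaining demand on every allocation date. Neither involves a control problem.

The formula contains no term for stock stranded at a retailer. The reason is that stretching the schedule creates room for both excess and shortage. Throughout, $k=2^{16}$. All proofs are in Appendix B.

**Lemma 1.** *For every subordinator with finite mean, every $r>0$, and every $b\ge0$,*

$$G^{\pm}(kr,\,kb/8)\le 3k\,G(r,b).$$

A *target-level policy* raises each retailer to a prescribed level on each date and sends nothing to a retailer already above it. If the reserve is insufficient, all of it is used to fill these requests in any order.

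**Proposition 1.** *Let $R$ be a schedule and let $F\ge\Phi(R)$. Put $R'_t=\min(kR_t,L)$ and delete periods of length zero. On this schedule, the target-level policy with*

$$\text{targets }\ \mu_i\bigl(R'_t-\tfrac12R'_{t+1}\bigr)\qquad\text{and}\qquad v_0=\mu_0L+7kF$$

*costs at most $13k\max(h,w)F$.*

**Theorem 1.** *For every $N,T,L$ and every demand process of Section 2.1,*

$$2^{-18}\min(h,w)\,\Phi^*\ \le\ V\ \le\ 2^{20}\max(h,w)\,\Phi^*.$$

*If all retailers have the same marginal law, the lower bound also holds for $V^{RB}$.*

The constants are crude and are not meant for numerical use. Their uniformity is what allows $T$ and the demand law to vary with $L$ in the results below. Dependence between retailers enters the formula only through total demand.

The last assertion fails for nonidentical retailers. Fix $L$ and $T\ge2$. Take $N$ independent unit-rate Poisson retailers, and add one retailer with a very large deterministic rate. Rebalance can use a very short last period and, until then, lend that retailer's last-period stock to the others. Its cost comes arbitrarily close to that of a consolidated store, which is $O(\sqrt N)$. By Theorem 1 and Lemma 2 in Appendix B, $V$ is at least a constant times $N$.

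### 3.2. Independent, Identical Retailers and Power Tails

Suppose the retailers are independent and identical, and that one of the following holds:

- $\Pi(x,\infty)\sim Ax^{-\alpha}$ as $x\to\infty$, with $A>0$ and $1<\alpha<3$.
- $\Pi\ne0$ and $\Pi(x,\infty)=O(x^{-3})$. We then set $\alpha=3$. This case includes all lighter power tails and the log-normal law.

Let $\beta=\min(\alpha,2)$. For $\alpha>2$, let $\sigma^2$ be the variance rate. The newsvendor cost for $r$ days of one retailer's demand is

$$n(r)=\min_s \mathrm E\bigl[h(s-X(r))^++w(X(r)-s)^+\bigr].$$

A consolidated store costs $n(NL)$, which is a lower bound on $V^{RB}$. Write $\bar n=n(NL)/N$.

An informal argument explains the result. Suppose an allocation is made with $r'$ days left and the next one with $r\ll r'$ days left. A retailer can carry a buffer of at most about $\mu r$ without stranding stock. Single large orders then cause backorders of order $r'r^{1-\alpha}$, with or without rebalancing.

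Normal fluctuations impose a second requirement: $r$ must be at least of order $\sqrt{r'\ln r'}$. Rebalance can devote the whole buffer to high demand. A system without returns must devote half of it to low demand. Rebalancing therefore helps only in periods where the second requirement binds, and these come late in the cycle.

Their number is

$$j=\#\{m\in\{1,\dots,T-1\}:\ \alpha\ge3-2^{-m}\}.$$

With $H=T-1-j$, put

$$e_0=\beta\,2^j(\alpha-1)^H,\qquad e_1=\sum_{m=0}^{H-1}(\alpha-1)^m,\qquad g=e_0+e_1,\qquad q=(2^j-1)(\alpha-1)^H.$$

For $\kappa\in\{1,2\}$, let

$$\Gamma_\kappa=\begin{cases}KL(\kappa^2\ln L)^q,&\alpha\ne2,\\ KL\ln L,&\alpha=2.\end{cases}$$

The constant $K>0$ is specified in Appendix A and does not depend on $\kappa$, $N$, or $L$.

**Theorem 2.** *Fix $T\ge2$, $h$, $w$, and a demand law satisfying the assumptions of this subsection. Define*

$$c_\kappa=\min\Bigl\{(u^\beta+\bar n^\beta)^{1/\beta}+x:\ u,x\ge0,\ \ u^{e_0}x^{e_1}\ge\Gamma_\kappa\Bigr\}, \tag{2}$$

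*with the convention $x^0=1$. As $L\to\infty$, uniformly in $N\ge1$,*

$$V\sim Nc_2\qquad\text{and}\qquad V^{RB}\sim Nc_1.$$

In (2), $u$ is the newsvendor cost of the last period alone, and $x$ is the cost of earlier backorders. Put

$$\nu=\frac{1-\beta/g}{\beta-1}.$$

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\lim_{L\to\infty}\ \sup_N\ \frac{V}{V^{RB}}=4^{q/g}<2.$$

*The ratio tends to this value whenever $N\ge L^{\nu+\eta}$ for a fixed $\eta>0$. The value is $1$ exactly when $\alpha<5/2$. It is $2^{1-2^{1-T}}$ when $\alpha\ge3-2^{1-T}$.*

**Corollary 2.** *Under the assumptions of Theorem 2, fix $\eta>0$ and let $L\to\infty$.*

(a) *If $N\le L^{\nu-\eta}$, then $V/n(NL)\to1$.*

(b) *If $N\ge L^{\nu+\eta}$, then $V/n(NL)\to\infty$.*

(c) *If $\alpha<2$ and $N/L^{\alpha-1}\to\infty$, then $V/n(NL)\to\infty$ even when $T$ grows arbitrarily fast with $L$.*

### 3.3. Known Mean and Variance Only

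Now suppose the retailers are independent and identical, but the planner knows only the rates $\mu$ and $\sigma^2>0$. As in Scarf (1958), the planner moves first, choosing the schedule, initial stock, and policy. An adversary then selects any subordinator with those two rates. Let $V^{MV}$ be the minimax expected cost.

**Theorem 3.** *For all $N,T\ge1$ and $L\ge\sigma^2/\mu^2$, the cost $V^{MV}$ lies between two positive multiples of*

$$\sigma\sqrt{NL}+N\,\frac{\sigma^2}{\mu}\Bigl(\frac{\mu^2L}{\sigma^2}\Bigr)^{1/(T+1)}.$$

*The multiples depend only on $h$ and $w$. The upper bound is attained by a target-level policy whose period lengths, apart from the first and last, form a geometric sequence.*

## 4. Managerial Implications

Table 1 evaluates the exponents of Section 3.2. Ignoring logarithms, the warehouse can fully pool up to $L^\nu$ retailers. Beyond that number, it pays about $L^{1/g}$ per retailer.

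**Table 1.** Exponents and the Limiting Ratio $V/V^{RB}$ with Many Independent, Identical Retailers

| Tail index | $g$, $T=2$ | $\nu$, $T=2$ | Ratio, $T=2$ | $g$, $T=3$ | $\nu$, $T=3$ | Ratio, $T=3$ |
|---|---|---|---|---|---|---|
| 3/2 | 7/4 | 2/7 | 1 | 15/8 | 2/5 | 1 |
| 2 | 3 | 1/3 | 1 | 4 | 1/2 | 1 |
| 9/4 | 7/2 | 3/7 | 1 | 43/8 | 27/43 | 1 |
| 5/2 | 4 | 1/2 | 1.414 | 7 | 5/7 | 1.346 |
| 11/4 or lighter | 4 | 1/2 | 1.414 | 8 | 3/4 | 1.682 |

The return on an additional allocation depends sharply on the tail. For light tails, $g=2^T$. For $\alpha=2$, $g=T+1$. For $\alpha<2$, $g$ never exceeds $1/(2-\alpha)$.

Log-normal daily demand belongs to the last row. In long cycles it behaves like light-tailed demand, so it is a poor test of pooling under power tails of low index.

The worst case under known mean and variance has the exponent of $\alpha=2$. By Theorem 3, such a planner needs on the order of $\ln L$ allocations to keep the local cost per retailer bounded.

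## 5. Conclusion

For the model of Section 2, one formula gives the order of the optimal cost for every demand law and every number of allocations. For independent, identical retailers with power tails, long cycles, and fixed $T$, the exact asymptotics separate two sources of loss. Large individual orders harm the system equally with or without rebalancing. Normal fluctuations strand stock, and they alone create a first-order gap. Positive lead times and allocation dates that respond to demand are not covered.

## Appendix A. Schedule Design

Assume the setting of Section 3.2. Let $\omega(r)=r^{1/\beta}$, except that $\omega(r)=\sqrt{r\ln r}$ when $\alpha=2$. By the stable limit theorem (Feller 1971, Section XVII.5), $X(r)/\omega(r)$ converges in law to a nondegenerate, centered, $\beta$-stable variable $\xi$.

These variables are uniformly integrable for large $r$. Indeed, split the jumps at $a\,\omega(r)$. After scaling, the centered small jumps have bounded variance for each $a$, and the centered large jumps have mean absolute value $O(a^{1-\alpha})$. Consequently $n(r)\sim n_0\omega(r)$, where $n_0>0$ is the newsvendor cost of $\xi$.

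The schedule is built backward, with $\rho_m$ the total length of the last $m$ periods. Given positive $u$, $\lambda$, and $x_{j+1},\dots,x_{T-1}$, put $\rho_1=(u/n_0)^\beta$. When $\alpha=2$, divide this by $2\lambda$. Then set

$$\rho_{m+1}=\begin{cases}\dfrac{\mu^2\rho_m^2}{\kappa^2\sigma^2(2^{m+1}-2)\lambda},&m\le j,\\[3mm] \dfrac{(\alpha-1)\,x_m(\mu\rho_m)^{\alpha-1}}{wA},&j<m<T.\end{cases} \tag{A.1}$$

For a given sum $x=\sum_{m>j}x_m$, the weighted arithmetic–geometric mean inequality shows that $\rho_T$ is largest at

$$x_m=x(\alpha-1)^{T-1-m}/e_1. \tag{A.2}$$

With (A.2) and $\lambda=(\ln L)/g$, multiplying out the recursion gives

$$\rho_T=L\,u^{e_0}x^{e_1}/\Gamma_\kappa. \tag{A.3}$$

This identity defines $K$.

Suppose $u$ and all $x_m$ are of exact order $c\to\infty$, and $\lambda\sim\ln c$. Then $\rho_m=c^{g_m+o(1)}$, where $g_1=\beta$, $g_T=g$, and

$$g_{m+1}=2^{m+1}\quad(m\le j),\qquad g_m<g_{m+1}=(\alpha-1)g_m+1<\beta g_m\quad(j<m<T). \tag{A.4}$$

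For $\alpha\ge2$, the last inequality follows from $(3-\alpha)2^{j+1}>1$. For $\alpha<2$, it follows from $g_m>1$, and $g_{m+1}-g_m=(\alpha-1)^{m+1}>0$.

## Appendix B. Proofs

By Jensen's inequality, removing an independent centered summand cannot increase the expectation of a convex function. In particular, $G^\pm(r,b)$ and $n(r)$ are nondecreasing in $r$. For integers $a\ge1$ and for $s\ge0$,

$$G^\pm(ar,ab)\le aG^\pm(r,b),\qquad G(r,b)\le G(r,b+s)+s,\qquad G(r,0)=G^-(r,0)\le\mu r. \tag{B.1}$$

For $y\ge0$, the function $(z-y)^+$ is superadditive on $z\ge0$. Hence

$$\mathrm E(D(r)-y)^+\ge r\psi(y). \tag{B.2}$$

*Splitting at $\tau$* means writing $X=Y+Z$, where $Y$ and $Z$ are the independent centered sums of the jumps at most $\tau$ and above $\tau$. At time $r$, put

$$p=r\Pi(\tau,\infty),\qquad M=r\int_{z>\tau}z\,\Pi(dz),\qquad \Lambda(\theta)=r\int_{z\le\tau}(e^{\theta z}-1-\theta z)\,\Pi(dz).$$

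Then $Z(r)\ge-M$ and $\mathrm E(\pm Z(r))^+\le M$. For $b\ge0$, superadditivity gives

$$G(r,b)\ge r\int_{z>\tau}(z-b-M)^+\,\Pi(dz)\ge M-p(b+M). \tag{B.3}$$

For $\theta>0$, we have $\Lambda(-\theta)\le\Lambda(\theta)$ and $x^+\le e^{\theta x}/\theta$. Therefore

$$\mathrm E(\pm Y(ar)-b)^+\le\theta^{-1}e^{a\Lambda(\theta)-\theta b}. \tag{B.4}$$

### B.1. Proof of Lemma 1

The case $b=0$ follows from (B.1). Otherwise, rescale so that $b=1$ and write $G=G(r,1)$. If $G\ge1/2$, then

$$G^\pm(kr,k/8)\le kG(r,0)\le k(1+G)\le3kG.$$

Assume now that $G<1/2$, and split at $4$.

*Large jumps.* Since $M\ge4p$, (B.3) gives $G\ge M/2$ whenever $p\le1/4$. If $p>1/4$, we could apply this at the shorter time for which $p=1/4$ and obtain $G\ge1/2$. Thus $p\le1/4$, and

$$\mathrm E(\pm Z(kr))^+\le kM\le2kG.$$

*Small jumps.* Let $v$ be the variance of $Y=Y(r)$. We may assume $v>0$. If $v\ge64$, then $\mathrm EY^4\le3v^2+16v\le4v^2$. Hölder's inequality would give $\mathrm EY^+\ge\sqrt v/4\ge2$, and hence $G\ge1$. So $v<64$.

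Choose $\theta>0$ with $\Lambda'(\theta)=16$. Since the jumps are at most $4$,

$$16\le v(e^{4\theta}-1)/4,\qquad \Lambda''(\theta)\le v+4\Lambda'(\theta)\le128.$$

The first inequality gives $\theta>1/6$. Under the law tilted by $e^{\theta Y-\Lambda(\theta)}$, the variable $Y$ has mean $16$ and variance at most $128$. By Chebyshev's inequality, it lies in $(2,30)$ with tilted probability at least $1/3$. Thus $G\ge e^{-30\theta}/3$.

The power series of $\Lambda$ has nonnegative coefficients and starts at degree two. Therefore $\Lambda(\theta)\le\theta\Lambda'(\theta)/2=8\theta$, and $\Lambda(\theta/128)\le\theta/2048$. By (B.4),

$$\mathrm E(\pm Y(kr)-k/8)^+\le\frac{128}{\theta}e^{-k\theta/2048}\le768e^{-32\theta}\le2304\,G.$$

Adding the bounds for large and small jumps proves the lemma. □

### B.2. Proof of Proposition 1

We first prove two lemmas.

**Lemma 2.** *Let $x^*=\inf\{x\ge0:\psi(x)\le\mu/16\}$ and $r^*=\min(L,x^*/\mu)$. For every schedule $R$,*

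$$\mathrm E\sup_{0\le r\le L}\bigl(\tfrac78\mu r-D(r)\bigr)\le8\mu r^*\le2176\,U(R).$$

**Proof.** If $x^*=0$, the drift of $D$ is at least $15\mu/16$ and the supremum is zero.

Otherwise, truncate every jump at $x^*$. The resulting process $\hat D\le D$ has mean rate $15\mu/16$ and variance rate at most $\mu x^*$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process

$$\exp\Bigl\{\bigl(\tfrac78\mu r-\hat D(r)\bigr)/(8x^*)\Bigr\}$$

is a supermartingale. Its maximal inequality bounds the expected supremum by $8x^*$. The supremum is also at most $\mu L$. This proves the first inequality.

For the second, choose $t$ with $R_t\ge r^*>R_{t+1}$. We have $\psi(y)\ge\mu/16$ for $y\le\mu r^*$. By (B.2), each period $s>t$ contributes at least $\mu\ell_s/16$ to $U$. Together they contribute at least $\mu R_{t+1}/16$. Period $t$ contributes at least

$$G(r^*-R_{t+1},0)-\mu R_{t+1}\ge\mu(r^*-R_{t+1})/16-\mu R_{t+1}.$$

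Hence $U\ge\mu r^*/16-\mu R_{t+1}\ge\mu r^*/16-16U$, so $\mu r^*\le272U$. □

The next lemma is a convex concentration inequality of the kind studied by Klein et al. (2006). We include an elementary proof.

**Lemma 3.** *Let $S$ be a function of the retailers' demands in finitely many intervals partitioning $[0,r]$. Suppose it is nondecreasing and 1-Lipschitz in each demand. Then $\mathrm E(S-\mathrm ES-b)^+\le G_0(r,b)$ for every $b$.*

**Proof.** Let $\varphi$ be convex and Lipschitz. Let $\zeta$ be an integrable real variable, and let $f$ be nondecreasing and 1-Lipschitz. The centered variables $a=f(\zeta)-\mathrm Ef(\zeta)$ and $a'=\zeta-\mathrm E\zeta-a$ are both nondecreasing in $\zeta$. Chebyshev's association inequality gives

$$\mathrm E\varphi(a+a')\ge\mathrm E\varphi(a)+\mathrm E[\varphi'_+(a)a']\ge\mathrm E\varphi(a).$$

Now let $S$ be nondecreasing and 1-Lipschitz in each of finitely many independent variables $\zeta_l$. Apply the inequality to the last variable, conditionally on the others. Averaging over that variable preserves the assumptions on both $S$ and $\varphi$. Induction gives

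$$\mathrm E\varphi(S-\mathrm ES)\le\mathrm E\varphi\Bigl(\sum_l(\zeta_l-\mathrm E\zeta_l)\Bigr).$$

Suppose $D$ has finitely many possible jump vectors. Take one $\zeta_l$ for each vector and interval, equal to the total demand that those jumps generate. This proves the lemma for such $D$. In general, round the jump vectors down to finite grids of increasing range and fineness. The demands converge in $L^1$, and so both sides converge. □

We now prove the proposition. It suffices to take $h=w=1$. Keep the original indices for the surviving periods, so that $R'_{t+1}=kR_{t+1}$ and $\ell'_t\le k\ell_t$.

With unlimited stock, cumulative shipments to retailer $i$ would be

$$Q_{it}=\max_{s\le t}\bigl\{\mu_i(R'_s-R'_{s+1}/2)+D_i(L-R'_s)\bigr\}.$$

Let $S_t=\sum_iQ_{it}$. Actual cumulative shipments are at most $Q_{it}$, and their total shortfall is $(S_t-v_0)^+$. Therefore

$$\mathrm EB_t\le\sum_iG_i(\ell'_t,\mu_iR'_{t+1}/2)+\mathrm E(S_t-v_0)^+. \tag{B.5}$$

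By Lemma 1, the first term sums over $t$ to at most $3k\sum_iU_i(R)$.

For the second term, put $\tilde X_i(r)=X_i(L)-X_i(L-r)$. This process has the same finite-dimensional laws as $X_i$. We have

$$Q_{it}\le D_i(L)-\mu_iR'_{t+1}/4+O_i,\qquad O_i=\max_s\bigl(-\tilde X_i(R'_s)-\mu_iR'_{s+1}/4\bigr)^+.$$

If $R_{s+1}\le R_s/2$, then $R'_s\le2k\ell_s$. By (B.1) and Lemma 1, the term of $O_i$ with index $s$ has mean at most $6kG_i(\ell_s,\mu_iR_{s+1})$. For all other $s$ we have $R'_{s+1}\ge R'_s/2$, so Lemma 2 bounds the expected maximum of those terms by $2176\,U_i(R)$. Thus $\mathrm EO_i\le7kU_i(R)$.

It follows that $v_0-\mathrm ES_t\ge\mu_0R'_{t+1}/4$. By Lemma 3,

$$\mathrm E(S_t-v_0)^+\le G_0(L-R'_t,\mu_0R'_{t+1}/4)\le G_0(L-R_{t+1},\mu_0R_{t+1}).$$

Hence $\sum_t\mathrm EB_t\le3k\Phi(R)$, and (1) is at most $7kF+6kF$. □

### B.3. Proof of Theorem 1

The upper bound follows from Proposition 1. For the lower bound, take $h=w=1$ and consider any policy, with schedule $R$ and cost $C$.

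Let $s_i$ be the expected final stock at retailer $i$, and let $s_0=(v_0-\mu_0L)^+$. Since stock cannot be returned, $\mathrm Ey_{it}\le\mu_iR_t+s_i$. Since $d_{it}$ is independent of $y_{it}$, Jensen's inequality gives

$$C\ge\sum_i\Bigl[s_i+\sum_tG_i(\ell_t,\mu_iR_{t+1}+s_i)\Bigr]. \tag{B.6}$$

Also $B_t\ge(D_0(L-R_{t+1})-v_0)^+$, so

$$C\ge s_0+\sum_tG_0(L-R_{t+1},\mu_0R_{t+1}+s_0). \tag{B.7}$$

For Rebalance, (B.7) is unchanged. If the marginal laws are identical, (B.6) holds with $s_i=s_0/N$, by applying Jensen's inequality across retailers as well. The rest of the proof uses only these two inequalities.

Let $R'_t=\min(kR_t,L)$. Then $U_i(R')\le\sum_tG_i(k\ell_t,k\mu_iR_{t+1})$. We bound these terms in three groups:

- If $\mu_iR_{t+1}\ge s_i$, Lemma 1 bounds the term by $3kG_i(\ell_t,\mu_iR_{t+1}+s_i)$.
- For the first $t$ with $\mu_iR_{t+1}<s_i$, (B.1) bounds it by $kG_i(\ell_t,\mu_iR_{t+1}+s_i)+ks_i$.
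- All later terms sum to at most $k\mu_iR_{t+1}\le ks_i$, again by (B.1).

Thus $\sum_iU_i(R')\le3kC$.

Next, move every allocation earlier by $s_0/\mu_0$ days, stopping at time zero. Call the result $R''$. No term of $U_i$ increases except the last, which increases by at most $\mu_is_0/\mu_0$. Each nonfinal term of $P(R'')$ is at most the corresponding term in (B.7), and the final term is at most $G_0(L,s_0)+s_0$. Hence

$$\Phi^*\le\Phi(R'')\le3kC+s_0+C\le4kC.\qquad\square$$

### B.4. Proof of Theorem 2

**Lemma 4.** *Under the assumptions of Section 3.2, let $r\to\infty$.*

(a) *If $\alpha<3$ and $b\ge r^{1/\beta+\eta}$ for a fixed $\eta>0$, then*

$$G(r,b)=(1+o(1))\frac{Arb^{1-\alpha}}{\alpha-1}+o(1),\qquad G^-(r,b)=o(1).$$

(b) *If $\alpha>2$, $b>0$, and $b^2/(2\sigma^2r\ln r)\to\gamma\in(0,\infty)$, then*

$$r^{1/2-\gamma-o(1)}\le G^\pm(r,b)\le r^{1/2-\gamma+o(1)}+O(rb^{1-\alpha}).$$

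**Proof.** (a) We have $\int_{z\le b}z^2\,\Pi(dz)=O(b^{2-\beta}\ln b)$. Hence $r\int_{z\le b}z^2\,\Pi(dz)\le b^{2-\eta'}$ eventually, for some fixed $\eta'\in(0,1)$.

Fix $\delta\in(0,1)$ and split at $\tau=\delta\eta'b/4$. Then $p\to0$ and $M=O(rb^{1-\alpha})=o(b)$. For $\theta=2\ln b/(\delta b)$,

$$\Lambda(\theta)\le\tfrac12\theta^2b^{2-\eta'}e^{\theta\tau}\to0.$$

By (B.4), $\mathrm E(\pm Y-\delta b)^+\to0$. Since $Z\ge-M$, this proves the claim for $G^-$.

Separate the event of exactly one large jump from that of several. The expected sum of large jumps on the latter event is $M(1-e^{-p})\le pM$. Together with (B.3), this gives

$$r\psi(b+M)\le G(r,b)\le r\psi((1-\delta)b)+pM+o(1).$$

Use $\psi(b)\sim Ab^{1-\alpha}/(\alpha-1)$ and let $\delta\downarrow0$.

(b) For the lower bound, split at a large fixed $\tau$ and discard $Z$. Let $\sigma_\tau^2$ be the variance rate of $Y$. The moderate deviation principle for centered i.i.d. variables with exponential moments (Dembo and Zeitouni 1998, Theorem 3.7.1) gives

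$$\ln \mathrm P(\pm Y(\lfloor r\rfloor)>x)\sim-\frac{x^2}{2\sigma_\tau^2r}\qquad(\sqrt r\ll x\ll r).$$

Take $x=(1+\delta)b$, so that the excess over $b$ is at least $\delta b$. Then let $\delta\downarrow0$ and $\tau\uparrow\infty$.

For the upper bound, split at $\delta b$, where $2\gamma\delta<(\alpha-2)/4$. Then $M=O(rb^{1-\alpha})$. Put $\theta=b/(\sigma^2r)$. Separating the jumps below and above $r^{1/4}$ gives

$$\Lambda(\theta)\le\tfrac12r\theta^2\Bigl[\sigma^2e^{\theta r^{1/4}}+e^{\theta\delta b}\,O\bigl(r^{-(\alpha-2)/4}\bigr)\Bigr]=(1+o(1))\tfrac12r\theta^2\sigma^2.$$

Now apply (B.4). □

Let the last period have length $r$. Put $\bar X=X_0(L-r)/N$ and $n'=n(N(L-r))/N$. Let $\tilde n(r)$ be the newsvendor cost of $X(r)+\bar X$, where the summands are independent.

**Lemma 5.** *Suppose $c\to\infty$ and $n(r)+n'=O(c)$. Then*

$$\tilde n(r)=\bigl(n(r)^\beta+n'^\beta\bigr)^{1/\beta}+o(c).$$

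*Moreover, $\mathrm E(\bar X-\Delta)^+=o(c)$ whenever $\Delta/c\to\infty$.*

**Proof.** Pass to a subsequence on which $n(r)/c\to a$ and $n'/c\to a'$. If $a>0$, then $r\to\infty$, and $X(r)/c$ converges in law to $a\xi/n_0$ with uniform integrability. If $a=0$, it converges to zero in $L^1$, because $\mathrm E|X(r)|\le2n(r)/\min(h,w)$.

The same reasoning applies to $\bar X$, which has the law of $X(N(L-r))/N$. This proves the second claim. For the first, note that $a\xi+a'\xi'$ has the law of $(a^\beta+a'^\beta)^{1/\beta}\xi$ when $\xi'$ is an independent copy. Newsvendor costs converge under convergence in law with uniform integrability. □

To prove the theorem, take any sequence $(L,N)$ with $L\to\infty$. We use $\kappa=1$ for Rebalance and $\kappa=2$ for the original system. Write $c=c_\kappa$ and $c^\circ=\Gamma_\kappa^{1/g}$. From (2),

$$\max(\bar n,c^\circ)\le c\le\bar n+2c^\circ. \tag{B.8}$$

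**Lower bound.** Every policy costs at least $N\bar n$. By (B.8), this settles subsequences on which $\bar n/c^\circ\to\infty$. We may therefore assume $\bar n=O(c^\circ)$, so that $\lambda=(\ln L)/g\sim\ln c$.

Suppose some policy costs at most $(1-\eta)Nc$ along a subsequence, with $\eta>0$ fixed. Let $r_m$ be the total length of its last $m$ periods, with $r_m=L$ if it has fewer than $m$. Put $s=v_0/N-\mu L$, so that $s\le c/h$.

At the last allocation, the average net inventory of the retailers is at most $\mu r_1+s-\bar X$. By Jensen's inequality, final backorders and final stock together cost at least $N\tilde n(r_1)\ge Nn(r_1)$. Thus $r_1\le c^{\beta+o(1)}=o(L)$ and $n'\sim\bar n$. By Lemma 5, this part of the cost is at least

$$N\bigl[(n(r_1)^\beta+\bar n^\beta)^{1/\beta}-o(c)\bigr].$$

Let $x_m^*$ be the backorder cost per retailer in the period of length $\ell=r_{m+1}-r_m$, or zero if there is no such period. As in (B.6),

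$$wG(\ell,\mu r_m+c/h)\le x_m^*\le c. \tag{B.9}$$

When $\kappa=2$, we also have

$$\min\{G^+(\ell,\mu r_m/2),\,G^-(\ell,\mu r_m/2)\}\le c/\min(h,w). \tag{B.10}$$

To see this, average the expected post-allocation inventories over the retailers. If the average is at most $\mu r_{m+1}-\mu r_m/2$, expected backorders per retailer are at least $G^+(\ell,\mu r_m/2)$. Otherwise, since there are no returns, expected final stock per retailer is at least $G^-(r_{m+1},\mu r_m/2)\ge G^-(\ell,\mu r_m/2)$.

Set $\delta=\eta/(4T)$, $u=n(r_1)+\delta c$, $x_m=x_m^*+\delta c$, and $x=\sum_{m>j}x_m$. Eventually,

$$(u^\beta+\bar n^\beta)^{1/\beta}+x\le(1-\eta/2)c. \tag{B.11}$$

Define $\rho_m$ by (A.1). We claim that $r_m\le(1+o(1))\rho_m$ for all $m$. For $m=1$, this follows from $n(r_1)\le u$.

Assume the claim for $m$. Suppose $\ell\ge(1+\epsilon)\rho_{m+1}$ along a subsequence, for a fixed $\epsilon>0$. By monotonicity, (B.9) and (B.10) remain true with $\ell$ replaced by $(1+\epsilon)\rho_{m+1}$ and $r_m$ replaced by its upper bound $(1+o(1))\rho_m$.

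- If $m>j$, Lemma 4(a) applies by (A.4). The left side of (B.9) is then $(1+\epsilon+o(1))x_m$, a contradiction.
- If $m\le j$, apply Lemma 4(b) with $b\sim\mu\rho_m/\kappa$. Both $G^\pm$ are at least $c^{\,2^m-(2^m-1)/(1+\epsilon)-o(1)}$, and the limiting exponent exceeds one. This contradicts (B.9) if $\kappa=1$ and (B.10) if $\kappa=2$.

Since $\rho_m=o(\rho_{m+1})$, the claim follows for $m+1$.

Thus $L\le(1+o(1))\rho_T$. By (A.2) and (A.3), $u^{e_0}x^{e_1}\ge(1-o(1))\Gamma_\kappa$. Multiplying $(u,x)$ by $1+o(1)$ makes it feasible in (2), which contradicts (B.11).

**Upper bound: the schedule.** Fix a small $\delta>0$. Take a minimizer of (2) and add $\delta c$ to each coordinate, obtaining $(u,x)$. Then $u^{e_0}x^{e_1}\ge(1+\delta)^g\Gamma_\kappa$.

Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^q(1+\delta)^g>1$. Define $\rho_m$ by (A.1) and (A.2) with $\lambda=\ln c$, multiplying the right side of (A.1) by $1-\epsilon$ when $m\le j$.

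Eventually $\rho_T\ge L$. On subsequences with $g\ln c\sim\ln L$, this follows from (A.3). On subsequences where $g\ln c/\ln L$ is bounded away from one, (B.8) shows that this ratio exceeds one, and the claim follows from $\rho_T=c^{g-o(1)}$.

Use the schedule $r_m=\min(\rho_m,L)$. Let $s=O(c)$ attain $\tilde n(r_1)$, and set $v_0=N(\mu L+s)$. This is positive eventually, since $c=o(L)$.

Put $\Delta=c^{(1+\beta)/2}$, so that $c\ll\Delta\ll\rho_1$. For $\bar X_t=X_0(L-R_t)/N$, Lemma 5 and Jensen's inequality give

$$\mathrm E(\bar X_t-s-\Delta)^+=o(c). \tag{B.12}$$

For $m\le j$ and $b\sim\mu\rho_m/\kappa$, Lemma 4(b) gives

$$G^\pm(\rho_{m+1},b)\le c^{\,2^m-(2^m-1)/(1-\epsilon)+o(1)}+O(\rho_m^{3-\alpha}/\ln c)=o(c). \tag{B.13}$$

Here we used $\rho_m=O(c^{2^m})$ and $2^m(3-\alpha)\le1$. For $m>j$ and $b\sim a\mu\rho_m$, with $a>0$ fixed, Lemma 4(a) gives

$$wG(\rho_{m+1},b)\sim a^{1-\alpha}x_m,\qquad G^-(\rho_{m+1},b)=o(1). \tag{B.14}$$

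**Upper bound: Rebalance.** Divide system stock equally, so that $y_{it}=\mu R_t+s-\bar X_t$. By (B.12), expected backorders per retailer in a nonfinal period are at most $G(\ell_t,\mu R_{t+1}-\Delta)+o(c)$. By (B.13) and (B.14), the total cost per retailer is at most $\tilde n(r_1)+x+o(c)$.

**Upper bound: no returns.** In each nonfinal period, use the target $\mu R_t-a_t$. If $R_{t+1}=\rho_m$, take $a_t=\mu\rho_m/2$ for $m\le j$ and $a_t=\delta\mu\rho_m$ for $m>j$. Eventually $a_t\ge\Delta$. Define

$$W_{it}=\sum_{t'<t}\bigl(X_i(L-R_{t'})-X_i(L-R_t)-a_{t'}+\Delta\bigr)^+.$$

By (B.13) and (B.14), $\mathrm EW_{it}=o(c)$.

With unlimited supply, retailer $i$ would hold at most $\mu R_t-\Delta+W_{it}$ after a nonfinal allocation $t$. Total requested shipments therefore exceed $v_0$ by at most

$$N(\bar X_t-s-\Delta)^++\sum_iW_{it},$$

which has mean $o(Nc)$. Arguing as in (B.5), the nonfinal periods cost at most $(1-\delta)^{1-\alpha}x+o(c)$ per retailer.

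In the last period $t$, use the common target $\bar y=\mu r_1+s-\bar X$, which is the system's net stock divided by $N$. Before this allocation, retailer $i$ has net inventory $I_i\le\mu r_1-\Delta+W_{it}$. The warehouse holds $\sum_i(\bar y-I_i)$, so the unfilled requests total $\sum_i(I_i-\bar y)^+$. This has mean $o(Nc)$ by (B.12). Final backorders and stock therefore cost at most $\tilde n(r_1)+o(c)$ per retailer.

For both systems, Lemma 5 gives $\tilde n(r_1)\le(u^\beta+\bar n^\beta)^{1/\beta}+o(c)$. The total cost is thus at most $(1+O(\delta)+o(1))Nc$. Let $\delta\downarrow0$. □

### B.5. Proofs of Corollaries 1 and 2

Multiplying $(u,x)$ by $4^{q/g}$ turns a feasible point of (2) for $\kappa=1$ into one for $\kappa=2$. Hence $c_2\le4^{q/g}c_1$. If $\bar n=o(c^\circ)$, homogeneity gives $c_2/c_1\to4^{q/g}$.

We have $\bar n\sim n_0\omega(NL)/N$ and $c^\circ=L^{1/g+o(1)}$. Therefore $\bar n/c^\circ$ tends to zero if $N\ge L^{\nu+\eta}$, and to infinity if $N\le L^{\nu-\eta}$. Also, $q=0$ exactly when $j=0$, and $2q<e_0\le g$. With (B.8), this proves Corollary 1 and parts (a) and (b) of Corollary 2.

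For part (c), (B.2) gives $U(R)\ge\sum_t\ell_t\psi(\mu R_t)\ge L\psi(\mu L)$ for every schedule. By Theorem 1, $V$ is at least a constant times $NL^{2-\alpha}$, whatever $T$ is. The ratio of this quantity to $(NL)^{1/\alpha}$ is $(N/L^{\alpha-1})^{(\alpha-1)/\alpha}$. □

### B.6. Proof of Theorem 3

Measure stock in units of $\sigma^2/\mu$ and time in units of $\sigma^2/\mu^2$. Then $\mu=\sigma=1$ and $L\ge1$. It suffices to take $h=w=1$.

**Upper bound.** Put

$$\chi=\max\{2,\ L^{1/(T+1)},\ \sqrt{L/N}\},\qquad R_t=\min(L,\chi^{T+2-t})\quad(t\le T).$$

The final term of $U(R)$ is at most $\chi$. Every other term is at most $G(\chi b,b)$, for distinct values $b\in\{\chi^2,\chi^3,\dots\}$. Split at $b$ and use $(Y-b)^+\le Y^4/b^3$ to obtain

$$G(\chi b,b)\le\chi b\int_{z>b}z\,\Pi(dz)+\frac{\chi}{b^2}\int_{z\le b}z^4\,\Pi(dz)+\frac{3\chi^2}{b}.$$

Sum these geometric series and use $\int z^2\,\Pi(dz)=1$. This gives $U(R)\le5\chi+6\le8\chi$. Since $(x-b)^+\le x^2/(4b)$, we also have

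$$P(R)\le\sqrt{NL}+\sum_b\frac{L}{4b}\le2N\chi.$$

Apply Proposition 1 with $F=10N\chi$. The resulting policy is the same for every admissible law, and its cost has the required order.

**Lower bound.** For unit-rate Poisson demand and $r\ge1$, the fourth-moment argument in B.1 gives $G(r,0)\ge\sqrt r/4$. By (B.7), $V^{MV}\ge\sqrt{NL}/4$.

Now put $\chi=L^{1/(T+1)}$. We show that $V^{MV}$ is at least a constant times $N\chi$. If $\chi\le2$, this follows from Theorem 1 and Lemma 2 applied to Poisson demand, for which $r^*=15/16$.

Suppose $\chi>2$, and fix the planner's schedule. By (B.6) and (B.1), the cost is at least $NG(\ell_t,R_{t+1})$ for every $t$ and every admissible law. If the last period has length at least $\chi^2$, Poisson demand gives a cost of at least $N\chi/4$.

Otherwise, $\max(R_t,\chi^2)$ falls from $\chi^{T+1}$ to $\chi^2$ in at most $T-1$ steps. Some period therefore satisfies $R_t\ge\chi b$, where $b=\max(R_{t+1},\chi^2)$. Its length is at least $\chi b/2$.

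Let demand have jumps of size $4b$ at rate $1/(16b^2)$ and drift $1-1/(4b)$. Its mean and variance rates are both one. Splitting at $b$ over a time $\chi b/2$ gives $p=\chi/(32b)\le1/4$ and $M=\chi/8$. By (B.3),

$$G(\ell_t,R_{t+1})\ge G(\chi b/2,b)\ge M/2=\chi/16.\qquad\square$$
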